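\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}

\title{A Short Proof of the Expansion of Ordered Diffusion Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the expansion theorem for the Ordered Diffusion Kernels (ODKs) of Soulsby, J{\o}rgensen, Ghosh and Shahrezaei. One change of variables, centred at the minimum of the kernel's argument, makes an ODK exactly radial. The drift is then the displacement of the centre, and the diffusion comes from the second moment. The proof uses a single chart, needs no decay of the derivatives of the kernel profile, and calls on no earlier kernel expansion. We work at interior points of an embedded manifold, with a mild growth condition if it is not compact. For a $C^2$ ordering function and a $C^3$ test function, we obtain the normalised expansion with its stated error $\bigO(\eps^{3/2})$, and the unnormalised expansion with error $o(\eps)$. The error $\bigO(\eps^2)$ originally stated for the latter is false at this regularity. We prove it when both functions are $C^{3,1}$, as the original argument tacitly assumes, and find that the $\eps^{3/2}$ term then vanishes. An example shows that no lower H\"older class suffices.
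\end{abstract}

\section{Introduction}

Kernel methods recover differential operators from data by averaging over small neighbourhoods. Their justification is an asymptotic expansion: as the bandwidth $\eps$ shrinks, the average of a test function differs from its value at the centre by $\eps$ times a differential operator.

For kernels that depend only on Euclidean distance, Belkin \& Niyogi \cite{belkin} and Coifman \& Lafon \cite{coifman} identified this operator as the Laplace--Beltrami operator, up to terms coming from the sampling density. Berry \& Sauer \cite{berry} allowed asymmetric local kernels and obtained generators of It\^o diffusions with a prescribed drift. Soulsby et al.\ \cite{odk} recently introduced Ordered Diffusion Kernels (ODKs), which take their drift from a scalar ordering function $l$. Their main result, \cite[Theorem 3.1]{odk}, is the expansion of the associated integral operators.

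The only proof of that theorem that we know is the original one. It compares normal and projection coordinates through two lemmas from \cite{coifman}, and expands the kernel's argument to fifth order. It then Taylor expands the kernel profile $h$, and passes the leading term to the local kernel expansion \cite[Lemma 3.9]{berry}, whose own proof uses the decay of two derivatives of the kernel. We replace these steps by one substitution: we use the kernel's argument, measured from its minimum, as the squared radius. The kernel becomes exactly radial, and what remains is to integrate a Taylor polynomial against a radial weight.

The statement needs one correction. At interior points, and under a growth condition that is automatic on compact manifolds, we prove the normalised expansion as it is stated in \cite{odk}, for $l\in C^2$ and test functions $f\in C^3$. Under these hypotheses the unnormalised expansion has the stated coefficients up to order $\eps$, but its stated remainder $\bigO(\eps^2)$ can fail. We prove that remainder for $l,f\in C^{3,1}$, which is the regularity behind the fourth-order Taylor remainders used in \cite{odk}.

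The ingredients are classical. Our substitution is a radial form of the Morse lemma. Polar coordinates about the minimum of a phase were used in Laplace's method by Fulks \& Sather \cite{fulks} and by Kirwin \cite{kirwin}, who also cancels the odd-order terms by parity. Our centre is a proximal point, whose link with Laplace's method is discussed in \cite{tibshirani}, and our chart is the projection chart of \cite{coifman}. Berry \& Sauer \cite{berry} remark that the $\eps^{3/2}$ term vanishes for kernels without skewness, and limiting generators for non-smooth kernels are found by other means in \cite{ting,guerin}. For driftless kernels, the dependence of the remainder on the regularity of $f$ is known \cite[Theorem 3.5]{bae}, \cite[Appendix D.3.2]{cheng}. Our contribution is to apply the radial substitution to the whole $\eps$-dependent argument of an ODK, so that it absorbs the ordering and the curvature together.

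In section \ref{sec:setup} we fix our assumptions. In section \ref{sec:main} we state the theorem, show that its extra regularity is needed, and extend it to local and multiple ordering functions. The complete proof is in Appendix \ref{app:proofs}.

\section{Problem Setup}\label{sec:setup}

We use the setting of \cite{odk}, and spell out two conventions that are needed for its integrals to make sense.

\subsection{The Manifold and the Kernel Profile}

Let $\M\subset\R^n$ be a smooth embedded $d$-dimensional submanifold, possibly with boundary, with the induced metric and volume $\mathrm{d}y$. Let $h\not\equiv0$ be smooth on $[0,\infty)$, with $0\le h(s)\le Ce^{-s/\sigma^2}$ for some $C,\sigma>0$. No bound is placed on the derivatives of $h$. The argument of an ODK can be negative, by an amount $\bigO(\eps)$, so we fix any smooth extension of $h$ to $\R$. The coefficients below do not depend on this choice.

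\subsection{Ordering Functions}

An ordering function is a function $l\in C^2(\M)$; we need none of its order-theoretic properties. It comes with a speed $\tau\in C^1(\M)$, a scale $\kappa\in C^1(\M)$ and a bandwidth $\rho\in C^2(\M)$, the last two bounded below by positive constants. For the test function $f$ and the base point $x$, we assume that for some $C>0$
\begin{equation}\label{eq:growth}
|l(y)|\le C(1+\|y-x\|^2)\quad\text{on }\M,\qquad \int_\M(1+|f(y)|)\,e^{-C\|y-x\|^2}\dif y<\infty .
\end{equation}
This is automatic if $\M$ is compact. It is weaker than what the tail estimate in \cite{odk} uses, namely bounded $l$ and $f$ and a convergent Gaussian integral. Without some such condition the operators below can be infinite.

\section{Main Results}\label{sec:main}

\begin{definition}[Ordered Diffusion Kernel \cite{odk}]
The ODK of $l$ is
\begin{equation}\label{eq:odk}
K_\eps(x,y)\coloneqq h\left(\frac{\|y-x\|^2}{\eps\rho(x)^2}+\frac{(l(y)-l(x)-\eps\tau(x)\kappa(x))^2-(l(y)-l(x))^2}{\eps\rho(x)^2\kappa(x)^2}\right).
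\end{equation}
Its backward operator and normalised backward operator are
\[
G_\eps f(x)\coloneqq\eps^{-d/2}\int_\M K_\eps(x,y)f(y)\dif y,\qquad P_\eps f(x)\coloneqq\frac{G_\eps f(x)}{G_\eps\one(x)}.
\]
\end{definition}

The limiting operator is $\mathcal{L}f\coloneqq\mu\cdot\nabla f+D\Delta f$, where
\[
\mu(x)=\frac{\tau(x)}{\kappa(x)}\nabla l(x),\qquad
m(x)=\int_{\R^d}h\Big(\tfrac{\|z\|^2}{\rho(x)^2}\Big)\dif z,\qquad
D(x)=\frac{1}{2m(x)}\int_{\R^d}z_1^2\,h\Big(\tfrac{\|z\|^2}{\rho(x)^2}\Big)\dif z .
\]
Rescaling $z$ gives $D=\frac12\sigma_h^2\rho^2$, with $\sigma_h^2=\int z_1^2h(\|z\|^2)\dif z\big/\int h(\|z\|^2)\dif z$.

\begin{theorem}[Expansion of Ordered Diffusion Kernels]\label{thm:main}
In the setting of section \ref{sec:setup}, let $x$ be an interior point of $\M$, and let $l\in C^2(\M)$ and $f\in C^3(\M)$ satisfy \eqref{eq:growth}. Then, as $\eps\to0$,
\begin{align}
P_\eps f(x)&=f(x)+\eps\mathcal{L}f(x)+\bigO(\eps^{3/2}),\label{eq:P}\\
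G_\eps f(x)&=m(x)f(x)+\eps\big(\omega_l(x)f(x)+m(x)\mathcal{L}f(x)\big)+o(\eps),\label{eq:G}
\end{align}
where $\omega_l(x)$, given in \eqref{eq:omega}, depends only on the manifold and the kernel at $x$. If $l$ and $f$ are $C^{3,1}$ near $x$, that is, have Lipschitz third derivatives, then both remainders are $\bigO(\eps^2)$.

If $\M$ is compact and $\gamma\in(0,1/2)$, these estimates are uniform over all $x$ at distance greater than $\eps^\gamma$ from $\partial\M$, with $l,f\in C^{3,1}(\M)$ for the $\bigO(\eps^2)$ bound.
\end{theorem}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\begin{corollary}
Under the same assumptions, $L_\eps\coloneqq\eps^{-1}(P_\eps-I)$ satisfies $L_\eps f(x)=\mathcal{L}f(x)+\bigO(\eps^{1/2})$. The error is $\bigO(\eps)$ if $l$ and $f$ are $C^{3,1}$ near $x$.
\end{corollary}
\begin{proof}
Subtract $f(x)$ in \eqref{eq:P} and divide by $\eps$.
\end{proof}

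In \cite[Theorem 3.1]{odk} the remainder in \eqref{eq:G} is written as $\eps^{3/2}\Omega_l(x)+\bigO(\eps^2)$, for all $l\in C^2$ and $f\in C^3$. Theorem \ref{thm:main} gives this, with $\Omega_l=0$, for $C^{3,1}$ functions. The following example shows that no argument can give it under the printed hypotheses.

\begin{proposition}[Sharpness of the Regularity]\label{prop:sharp}
Let $\M=[-1,1]$, $h(s)=e^{-s/2}$ and $\tau=\kappa=\rho=1$. Let $F(y)=1+\max(y,0)^\beta$ with $\beta\in(2,4)\setminus\{3\}$. For either of the pairs $(l,f)=(y+\log F,\one)$ and $(l,f)=(y,F)$,
\[
G_\eps f(0)=\sqrt{2\pi}+(C_\beta+o(1))\,\eps^{\beta/2},\qquad C_\beta=\int_0^\infty z^\beta e^{-z^2/2}\dif z>0 .
\]
In particular, $G_\eps f(0)$ is not of the form $a_0+a_1\eps+a_2\eps^{3/2}+\bigO(\eps^2)$.
\end{proposition}
\begin{proof}
In both cases $K_\eps(0,y)f(y)=e^{-(y-\eps)^2/2\eps}F(y)$. Substitute $y=\eps+\sqrt\eps z$ and apply dominated convergence. The last claim holds because $\beta/2\in(1,2)\setminus\{3/2\}$.
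\end{proof}

Both ordering functions here are strictly increasing. Taking $\beta=3+\alpha$ shows that $C^{3,1}$ cannot be weakened to $C^{3,\alpha}$ with $\alpha<1$, for either $l$ or $f$. Taking $\beta$ close to $2$ in the first pair shows that, for $l\in C^2$, the remainder in \eqref{eq:G} cannot be improved to any fixed power of $\eps$ above the first.

\subsection{Generalising to Arbitrary Drifts}

The proof sees the ordering only through the constant $\tau(x)^2$ and the function $\lambda(y)=\frac{\tau(x)}{\kappa(x)}(l(y)-l(x))$, which vanishes at $x$. The pointwise statements of Theorem \ref{thm:main} therefore hold, with $\mu=\nabla\lambda(x)$, for any $\lambda$ that vanishes at $x$ and has the regularity and growth required of $l$. This covers the backward operators of two further kernels from \cite{odk}. For a local ordering function, take $\lambda=\frac{\tau(x)}{\kappa(x)}l(x,\cdot)$ and replace $\M$ by the neighbourhood of $x$ over which one integrates. For several ordering functions, take $\lambda=\sum_i\frac{\tau_i(x)}{\kappa_i(x)}(l_i-l_i(x))$ and replace $\tau(x)^2$ by $\sum_i\tau_i(x)^2$.

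\section{Conclusion}

In suitable coordinates an ODK is a radial kernel whose centre has moved by $\eps\mu+\bigO(\eps^2)$. The curvature and the second derivatives of the ordering act only through a small radial stretch and a volume factor, and normalisation removes their effect at order $\eps$. This is the content of the expansion theorem.

\paragraph{Limitations:} We have not treated points within $\eps^\gamma$ of the boundary, adjoint operators, anisotropic or self-tuning kernels, or sampling error. The unnormalised remainder $\bigO(\eps^2)$ requires more regularity than is printed in \cite{odk}, which by Proposition \ref{prop:sharp} is unavoidable.

\appendix
\numberwithin{equation}{section}
\section{Proofs of Main Results}\label{app:proofs}

Fix $x$, write $\tau,\kappa,\rho,\mu,m,D$ for the values at $x$, and let $\eps$ be small. Put $k(s)=h(s/\rho^2)$ and $\lambda=\frac{\tau}{\kappa}(l-l(x))$, so that $\lambda(x)=0$ and $\nabla\lambda(x)=\mu$. Expanding the square in \eqref{eq:odk} gives
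\[
K_\eps(x,y)=k\big(\|y-x\|^2/\eps-2\lambda(y)+\eps\tau^2\big).
\]

Near $x$, write $\M$ as a graph $y=x+(u,g(u))$ over its tangent space, with $g(u)=\bigO(\|u\|^2)$, and regard $f$ and $\lambda$ as functions of $u\in\R^d$. The metric in this chart is $I+\bigO(\|u\|^2)$. Hence $\nabla$ and $\Delta$ at $x$ are the Euclidean operators at $u=0$, and the volume density is $J(u)=1+\bigO(\|u\|^2)$. Also $\|y-x\|^2=\|u\|^2+2\eta(u)$, where $\eta=\frac12\|g\|^2=\bigO(\|u\|^4)$.

Extend everything to $\R^d$ by multiplying $\eta$, $\lambda$, $f-f(x)$ and $J-1$ by $\chi(u/\delta)$, where $\chi\ge0$ is a smooth compactly supported cut-off equal to $1$ on the unit ball. Then $\|\nabla^2\eta\|_\infty=\bigO(\delta^2)$, and we fix $\delta$ so that this is at most $1/4$. Setting
\[
\psi\coloneqq\eps\lambda-\eta,\qquad \phi(u)\coloneqq\|u\|^2-2\psi(u)+\eps^2\tau^2,
\]
we have $\psi(0)=0$, $\nabla\psi(0)=\eps\mu$ and, on all of $\R^d$,
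\begin{equation}\label{eq:hess}
\|\nabla^2\psi(u)\|\le\min\big\{\tfrac12,\ C(\eps+\|u\|^2)\big\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:local}
G_\eps f(x)=\eps^{-d/2}\int_{\R^d}k(\phi(u)/\eps)\,f(u)J(u)\dif u+\bigO(\eps^2).
\end{equation}
Indeed, the two integrals agree on the patch $\|u\|<\delta$. Off this patch, $\|y-x\|$ is bounded below because $\M$ is embedded. By \eqref{eq:growth}, the argument of $k$ is then at least $\|y-x\|^2/2\eps$ on $\M$, and likewise it is at least $\|u\|^2/2\eps$ on $\R^d$. Both tails are therefore exponentially small in $1/\eps$.

The first lemma makes the kernel radial.

\begin{lemma}[Radial Form]\label{lem:radial}
There are $p=\eps\mu+\bigO(\eps^2)$, $c=\eps(\tau^2-\|\mu\|^2)+\bigO(\eps^2)$ and a change of variables $z\mapsto u$, all independent of $f$, such that
\begin{gather}
G_\eps f(x)=\int_{\R^d}k(\|z\|^2+c)\,f(u)\,W\dif z+\bigO(\eps^2),\label{eq:radial}\\
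u=p+\sqrt\eps\,(1-A)^{-1/2}z,\qquad W=J(u)\,(1-A)^{1-d/2}(1-B)^{-1}.\label{eq:uW}
\end{gather}
Here, with $\theta=z/\|z\|$ and $u_s=p+s(u-p)$,
\[
A=2\int_0^1(1-s)\,\theta^T\nabla^2\psi(u_s)\theta\dif s,\qquad B=\int_0^1\theta^T\nabla^2\psi(u_s)\theta\dif s,\qquad |A|,|B|\le\tfrac12 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:hess}, $\nabla^2\phi\ge I$, so $\phi$ has a unique minimiser $p$, and $p=\nabla\psi(p)$. The first bound in \eqref{eq:hess} gives $\|p-\eps\mu\|\le\frac12\|p\|$, so $p=\bigO(\eps)$. The second then gives $p=\eps\mu+\bigO(\eps^2)$ and $\psi(p)=\eps^2\|\mu\|^2+\bigO(\eps^3)$. Thus $c\coloneqq\phi(p)/\eps$ is as stated.

On the ray $u=p+r\theta$, Taylor's formula and $\nabla\phi(p)=0$ give
\[
\phi(u)-\phi(p)=r^2(1-A),\qquad \partial_r\phi=2r(1-B).
\]
So $\eps R^2=\phi(u)-\phi(p)$ defines an increasing $C^1$ bijection $r\mapsto R$ of $(0,\infty)$, with $r=\sqrt\eps\,(1-A)^{-1/2}R$ and $r\dif r=\eps(1-B)^{-1}R\dif R$. Put $z=R\theta$. Then $\phi(u)/\eps=\|z\|^2+c$ and
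\[
r^{d-1}\dif r=\eps^{d/2}(1-A)^{1-d/2}(1-B)^{-1}R^{d-1}\dif R .
\]
Substituting into \eqref{eq:local} in polar coordinates gives \eqref{eq:radial}.
\end{proof}

The second lemma deals with the constant $c$. It is the only place where the smoothness of $h$ is used.

\begin{lemma}[Radial Moments]\label{lem:moments}
If $a$ is continuous on $\R^d\setminus\{0\}$ and positively homogeneous of degree $j\ge0$, then $m_a(c)\coloneqq\int_{\R^d}a(z)k(\|z\|^2+c)\dif z$ is a smooth function of $c\in(-\frac12,\frac12)$.
\end{lemma}
\begin{proof}
With $\nu=(d+j)/2-1>-1$, polar coordinates show that $m_a(c)$ is a constant multiple of
\[
\int_0^1s^\nu k(s+c)\dif s+\int_{1+c}^\infty(s-c)^\nu k(s)\dif s .
\]
Derivatives of the first term involve $k$ only on a compact interval. Derivatives of the second fall on the endpoint or on the power $(s-c)^\nu$, where $s-c\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
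Put $t=\sqrt\eps$ and $\langle F\rangle=\int k(\|z\|^2+c)F(z)\dif z$. Write $O_j$ for any quantity bounded by $t^j$ times a fixed polynomial in $\|z\|$. The weight is radial and has a Gaussian bound, so $\langle O_j\rangle=\bigO(t^j)$, and odd functions of polynomial growth have bracket zero. By Lemma \ref{lem:moments} and symmetry,
\begin{equation}\label{eq:moments}
\langle1\rangle=m+\bigO(\eps),\qquad\langle z_iz_j\rangle=\delta_{ij}\big(2mD+\bigO(\eps)\big).
\end{equation}

\emph{The generator.} Since $|A|\le\frac12$, \eqref{eq:uW} gives $u_s=O_1$, and so $A,B=O_2$ by \eqref{eq:hess}. Returning to \eqref{eq:uW}, we find, uniformly in $s\in[0,1]$,
\begin{equation}\label{eq:us}
u_s=stz+t^2\mu+O_3,\qquad W=1+O_2 .
\end{equation}
As $u=u_1$, Taylor's theorem for $f\in C^3$, with derivatives taken at $0$, gives
\begin{equation}\label{eq:E1}
(f(u)-f(x))W=t\,z\cdot\nabla f+t^2\big(\mu\cdot\nabla f+\tfrac12z^T\nabla^2f\,z\big)+E_1,\qquad E_1=O_3 .
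\end{equation}
The first term is odd, so \eqref{eq:radial} and \eqref{eq:moments} yield
\begin{equation}\label{eq:gen}
G_\eps f(x)-f(x)G_\eps\one(x)=\eps m\mathcal{L}f(x)+\langle E_1\rangle+\bigO(\eps^2).
\end{equation}
Dividing by $G_\eps\one(x)=\langle W\rangle+\bigO(\eps^2)=m+\bigO(\eps)$ proves \eqref{eq:P}.

\emph{The mass.} Let $H$ and $J_2$ be the quadratic Taylor terms at $0$ of $\nabla^2\eta$ and $J$. By \eqref{eq:us},
\[
\nabla^2\psi(u_s)=t^2\nabla^2\lambda(u_s)-t^2s^2H(z)+O_3,\qquad J(u)=1+t^2J_2(z)+O_3 .
\]
Since $A$, $B$ and $J(u)-1$ are $O_2$, \eqref{eq:uW} gives
\begin{equation}\label{eq:E2}
W=J(u)+(\tfrac d2-1)A+B+O_4=1+t^2w(z)+E_2,
\end{equation}
where
\[
w(z)=\theta^T\big(\tfrac d2\nabla^2\lambda(0)-\tfrac{d+2}{12}H(z)\big)\theta+J_2(z).
\]
Up to $O_3$, the error $E_2$ comes from replacing $\nabla^2\lambda(u_s)$ by $\nabla^2\lambda(0)$. As $\nabla^2\lambda$ is bounded and continuous, $E_2=O_2$ and $t^{-2}E_2\to0$ for each $z$. Dominated convergence gives $\langle E_2\rangle=o(\eps)$. The function $w$ is a sum of even homogeneous terms of degrees $0$ and $2$, so Lemma \ref{lem:moments} gives
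\begin{equation}\label{eq:omega}
G_\eps\one(x)=m+\eps\omega_l+\langle E_2\rangle+\bigO(\eps^2),\qquad \omega_l\coloneqq(\tau^2-\|\mu\|^2)\,m_1'(0)+m_w(0),
\end{equation}
where $m_1$ is the moment for $a\equiv1$. Together with \eqref{eq:gen}, this proves \eqref{eq:G}.

\emph{Parity.} Now let $l$ and $f$ be $C^{3,1}$ near $x$, and take $\delta$ small enough that their cut-off versions are $C^{3,1}$. By \eqref{eq:gen} and \eqref{eq:omega}, it suffices to show that $E_1$ and $E_2$ have the form $t^3(\text{odd})+O_4$. Here ``odd'' and ``even'' denote functions of $z$ of that parity and of polynomial growth.

For a homogeneous polynomial $Q$ of degree $j\ge1$, \eqref{eq:us} gives
\[
Q(u_s)=t^jQ(sz)+t^{j+1}\mu\cdot(\nabla Q)(sz)+O_{j+2},
\]
in which the coefficient of each power $t^i$ has the parity of $i$. Apply this to the Taylor expansions of $\nabla^2\lambda$ to first order, and of $\nabla^2\eta$ and $J$ to third order. Since $\theta\theta^T$ is even, each of $A$, $B$ and $J(u)-1$ has the form $t^2(\text{even})+t^3(\text{odd})+O_4$. By \eqref{eq:E2}, this settles $E_2$.

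Next, \eqref{eq:uW} gives $u=p+(1+\frac12A)tz+O_5=tz+t^2\mu+t^3(\text{odd})+O_4$. Insert this into the cubic Taylor polynomial of $f$, whose remainder is $O_4$. The coefficient of $t^3$ is
\[
(\text{odd})\cdot\nabla f+\mu^T\nabla^2f\,z+\tfrac16\nabla^3f(z,z,z),
\]
and multiplying $f(u)-f(x)$ by $W$ adds $w(z)\,z\cdot\nabla f$ to it. All these terms are odd, which settles $E_1$.

\emph{Uniformity.} If $\M$ is compact, enlarge it slightly past its boundary and extend $l$ and $f$ with the same regularity. A single $\delta$ then serves for all $x$, and all the constants and moduli of continuity above are uniform. Only \eqref{eq:local} sees the boundary. For $x$ at distance greater than $\eps^\gamma$ from $\partial\M$, prove it with the smaller patch $\|u\|<\eps^\gamma/2$, which lies in $\M$. Since $|\lambda(y)|\le C\|y-x\|$ and $\eps=o(\eps^\gamma)$, the same lower bounds on the argument of $k$ hold off this patch. The tails are then $\bigO(\eps^{-d/2}\exp(-b\eps^{2\gamma-1}))$ for some $b>0$, which is $\bigO(\eps^2)$.
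\end{proof}

\end{document}
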